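\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\norm#1{\|#1\|}
\def\argmin{\mathop{\rm arg\,min}}
\def\sign{\mathop{\rm sign}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}

\begin{document}

\title{Greedy Newton on Random Logistic Regression:\\ Exact Line Search Can Be Exponentially Faster than Backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton's method with an exact line search, or ``greedy Newton'' (GN), can beat backtracking on logistic regression by taking steps much larger than 1. Existing rates do not capture this. We analyze it for unregularized logistic regression, started at zero, on $m$ random examples in $n$ dimensions. The labels follow a linear model with signal strength $B\le\infty$, and the features are sub-Gaussian with a smooth, non-degenerate density across the decision boundary. For large $R=\min\{B,m/n\}$, we count the iterations needed to bring the average loss down to order $1/R$. With high probability, every descent rule with step sizes at most 1 needs at least $\log_{3/2}R-O(1)$ iterations, while GN needs at most $\log_{1+\sqrt2}R+O(1)$. For centered Gaussian features with any covariance, GN needs only $O(\log\log R)$. If the search may also rescale the iterate, then $O(\log\log R)$ iterations suffice on the whole class of distributions. The constants do not depend on the dimension. The proofs use a universal limit of the logistic loss on which GN can be solved in closed form.
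\end{abstract}

\section{Introduction}

Given a smooth and strictly convex $f:\R^n\to\R$, Newton's method with step size $\alpha_k$ is
\begin{equation}\label{eq:newton}
x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-\nabla^2f(x_k)^{-1}\nabla f(x_k).
\end{equation}
Most implementations backtrack from $\alpha_k=1$. Shea and Schmidt~\cite{SS} studied the alternative
\begin{equation}\label{eq:greedy}
\alpha_k\in\argmin_\alpha f(x_k+\alpha d_k),
\end{equation}
which they named greedy Newton (GN). In their logistic regression experiments GN used step sizes as large as 300, and it sometimes needed far fewer iterations than backtracking. Their global bound, however, gains only a constant factor, and its proof uses a step size of at most 1. They asked whether steps larger than 1 provably improve the global rate, and whether GN is provably faster on separable logistic regression.

We show that both answers are yes for random data with sufficiently many examples per dimension and a sufficiently strong signal. We consider
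\begin{equation}\label{eq:logreg}
f(x)=\frac1{Zm}\sum_{i=1}^m\ell(b_ia_i^Tx),\qquad \ell(z)=\log(1+e^{-z}),
\end{equation}
where $Z$ is a normalizing constant and the examples are independent, with $b_i=\sign(a_i^T\tilde x+\delta_i)$. This is also how the synthetic data in~\cite{SS} are generated. Let $B$ be the signal-to-noise ratio, so that $B=\infty$ gives separable data, and let $R=\min\{B,m/n\}$. Two facts guide the analysis.
\begin{itemize}
\item \textbf{The gain comes before the local phase.} A good classifier has norm of order $R$. A unit Newton step multiplies the size of a large iterate by at most about $3/2$, so backtracking spends a long time just growing the iterate.
\item \textbf{A short step can prepare a long one.} On Gaussian data GN alternates between two kinds of step. A step size near 1 corrects the direction of the iterate. The next Newton direction is then accurate enough to be followed for a very long way.
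\end{itemize}

Suppose that the data distribution is regular (Assumption~\ref{as}), that $x_0=0$, and that $R$ exceeds a constant. We show that the following hold with high probability.
\begin{enumerate}
\item Near the ray through $\tilde x$, at scales between 1 and $R$, the loss is close to one explicit function. On this function the GN step sizes have period two (Section~\ref{sec:limit}).
\item Every descent rule with step sizes in $[0,1]$ needs $\log_{3/2}R-O(1)$ iterations to reach a loss of order $1/R$. Any other constant cap on the step size still forces $\Omega(\log R)$ iterations (Section~\ref{sec:bounded}).
\item GN needs at most $\log_{1+\sqrt2}R+O(1)$ iterations (Section~\ref{sec:global}).
\item If least squares is consistent for the direction of $\tilde x$, as it is for centered Gaussian features, GN needs only $O(\log\log R)$ iterations (Section~\ref{sec:gauss}).
\item Searching over the plane spanned by $x_k$ and $d_k$ needs $O(\log\log R)$ iterations without that condition (Section~\ref{sec:plane}).
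\item A loss of order $1/R$ implies a test error of order $1/R$. If $m$ is a large enough multiple of $Bn$, then $O(\log(1/\epsilon))$ more iterations minimize $f$ to relative accuracy $\epsilon$ (Section~\ref{sec:local}).
\end{enumerate}

We are not aware of an earlier separation between exact line search and backtracking for Newton's method in this model. Global rates for Newton-type methods under deterministic smoothness conditions appear in~\cite{KSJ,MBR,HAT}, and the analysis of GN in~\cite{HAT} restricts the step size to $[0,1]$. The statistical behaviour of~\eqref{eq:logreg} under a strong signal is studied in~\cite{KvdG,CLM}. Those works measure the norm and the direction of $x$ on different scales, as we do. For standard Gaussian features and $m$ at least of order $B^6n$ up to logarithms, gradient descent reaches a statistical neighbourhood of $\tilde x$ in $O(B^3\log(m/n))$ iterations~\cite{CM}.

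The closest rate to ours is due to Matsumoto and Mazumdar~\cite{MM1,MM2}. They show that a normalized subgradient method on the ReLU loss estimates the direction of $\tilde x$ in a doubly logarithmic number of iterations, and our recursion~\eqref{eq:rec} is of the same type as theirs. Their method is tuned to standard Gaussian features and does not minimize the logistic loss. The methods here have no parameters and are invariant to the covariance, and the plane search keeps its rate on non-Gaussian features.

\section{Convergence of Greedy Newton on Random Data}\label{sec:main}

The methods we consider start at $x_0=0$ and are invariant under invertible linear changes of variables. So our assumptions only need to hold in some basis, which the methods do not need to know. Let $n\ge2$ and take the first axis along $\tilde x$. We write
\[
a=(t,w)\in\R\times\R^{n-1},\qquad b=\sign(t+\delta/B),\qquad B\in[1,\infty].
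\]

\begin{assumption}[Regular data]\label{as}
The examples are independent copies of $(a,b)$. For some $K\ge1$ and all unit vectors $v$ of the appropriate dimension:
\begin{enumerate}
\item[(i)] The noise $\delta$ is independent of $a$, with $\E\delta=0$, $\E\delta^2=\pi^2/3$ and $\E e^{|\delta|/K}\le2$.
\item[(ii)] We have $\E(v^Ta)^2\ge1/K$ and $\E e^{(v^Ta)^2/K^2}\le2$.
\item[(iii)] For some $\sigma$-finite measure $\xi$, the features have a density $p(t,w)$ with respect to $dt\,\xi(dw)$. It is absolutely continuous in $t$, and for every $t$,
\[
\int e^{(v^Tw)^2/K^2}\big(p(t,w)+|\partial_tp(t,w)|\big)\,\xi(dw)\le K.
\]
\item[(iv)] We have $p_0:=\int p(0,w)\,\xi(dw)\ge1/K$ and $\int ww^Tp(0,w)\,\xi(dw)=p_0\frac{\pi^2}3I$.
\end{enumerate}
\end{assumption}

The two values $\pi^2/3$ are normalizations, which fix the scale of $B$ and the basis for $w$. Centered Gaussian features with any positive-definite covariance, together with logistic or Gaussian noise, are regular with an absolute constant $K$. Mixtures of Gaussians with bounded means and with covariance eigenvalues bounded above and below are regular with $K$ independent of $n$. The vector $w$ may also have discrete or constant entries.

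We set $Z=\pi^2p_0/6$ in~\eqref{eq:logreg}. For a confidence parameter $\nu\ge n$ we define
\[
D=m/\nu,\qquad R=\min\{B,D\}.
\]
The introduction used $\nu=n$. The positive constants $C$ and $c$ depend only on $K$ and may change from line to line. Subscripts show any further dependence.

All searches are exact. On separable data a search may have no minimizer. In that case we take any point of the search set whose value is at most $f(x_k)$ and within $1/m$ of the infimum. Proofs are in Appendices~\ref{app:limit} and~\ref{app:iter}.

\subsection{A Universal Limit of the Logistic Loss}\label{sec:limit}

Write $x=(r,s)\in\R\times\R^{n-1}$. We call $r$ the \emph{height} of $x$ and $\sigma=\norm s$ its \emph{offset}. The limiting function is
\[
\Phi(x)=\frac{1+\norm s^2}{r},\qquad r>0.
\]
At a point $x$ we write each direction as $h=\gamma x+(0,v)$, and set $\norm h_x=(\gamma^2+\norm v^2)^{1/2}$. We use $\partial_h^j$ for the $j$th derivative along $h$, and we measure errors with the weights
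\[
\Pi_0=(1+\sigma)^2,\quad \Pi_1=(1+\sigma)\big((1+\sigma)|\gamma|+\norm v\big),\quad \Pi_2=\norm h_x^2,\quad \Pi_3=\norm h_x^3 .
\]

\begin{proposition}\label{prop:limit}
Let the data be regular, let $S\ge2$, and let $R\ge C_S$. With probability at least $1-e^{-2\nu}$, for all $x$ with $1\le r\le R/C_S$ and $\sigma\le S$, all $h$, and $j=0,1,2$,
\[
r\,|\partial_h^j(f-\Phi)(x)|\le\Delta(x)\Pi_j,\qquad
\Delta(x):=C_0\frac{1+\sigma}r+C_S\Big(\frac rD\Big)^{1/3}+\frac rB .
\]
The constant $C_0$ depends only on $K$.
\end{proposition}

The error is small when $1\ll r\ll R$, so we first solve GN on $\Phi$. Along a line we have
\begin{equation}\label{eq:phi}
\phi(\alpha):=r\Phi(x+\alpha h)=(1+\alpha\gamma)\sigma^2+2\alpha s^Tv+\frac{1+\alpha^2\norm v^2}{1+\alpha\gamma},
\end{equation}
and therefore
\begin{equation}\label{eq:derivs}
\phi'(0)=\gamma(\sigma^2-1)+2s^Tv,\qquad \phi''(\alpha)=\frac{2\norm h_x^2}{(1+\alpha\gamma)^3}.
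\end{equation}
The Newton direction thus has $\gamma=(1-\sigma^2)/2$ and $v=-s$. In particular, a unit step multiplies the height by at most $3/2$. Along this direction $\phi'(0)=-\phi''(0)$, and integrating $\phi''$ gives
\[
\phi'(\alpha)=\phi''(0)\left(\frac{\alpha(2+\alpha\gamma)}{2(1+\alpha\gamma)^2}-1\right).
\]
For $\sigma>0$, the greedy step size and the new height and offset are then
\begin{equation}\label{eq:map}
\alpha=\frac2{\sigma(1+\sigma)},\qquad r^+=\frac r\sigma,\qquad \sigma^+=J(\sigma):=\frac{|1-\sigma|}{1+\sigma}.
\end{equation}

The map $J$ takes values in $[0,1]$ and is its own inverse there. So after one step the offsets, and hence the step sizes, have period two. This resembles Akaike's two-cycle for steepest descent on quadratics~\cite{Akaike}. For $\sigma\le1$, two steps multiply $\Phi$ by
\begin{equation}\label{eq:silver}
\sigma J(\sigma)\le3-2\sqrt2=(1+\sqrt2)^{-2},
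\end{equation}
with equality at the fixed point $\sigma=\sqrt2-1$. The factor tends to zero as the cycle approaches $\{0,1\}$.

\subsection{Global Convergence with Bounded Step Sizes}\label{sec:bounded}

We first give a lower bound for every method that caps its step size.

\begin{proposition}\label{prop:lower}
Let the data be regular, let $\bar\alpha\ge1$, and let $R\ge C_{\bar\alpha}$. With probability at least $1-e^{-\nu}$, every sequence~\eqref{eq:newton} with $x_0=0$, $\alpha_k\in[0,\bar\alpha]$ and $f(x_k)\le f(0)$ satisfies
\[
f(x_k)\ge c_{\bar\alpha}\Big(1+\frac{\bar\alpha}2\Big)^{-k}\qquad\text{for all }\ k\le\frac{\log R}{\log(1+\bar\alpha/2)}-C_{\bar\alpha}.
\]
\end{proposition}

The step sizes may depend on the data in any way. In particular, Armijo backtracking from 1 needs $\log_{3/2}R-O(1)$ iterations to reach a loss of order $1/R$, whatever its other parameters are. Backtracking from 2 or 8, as tried in~\cite{SS}, also needs $\Omega(\log R)$ iterations.

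\subsection{Global Convergence of Greedy Newton}\label{sec:global}

We next show that GN follows the dynamics~\eqref{eq:map}. Let $r_k$ and $\sigma_k$ be the height and offset of $x_k$, and let $J^l$ be the $l$-fold composition of $J$.

\begin{proposition}\label{prop:silver}
Let the data be regular and let $R\ge C$. With probability at least $1-e^{-\nu}$, GN started at zero satisfies
\[
f(x_k)\le C\max\big\{(1+\sqrt2)^{-k},\,1/R\big\}\qquad\text{for all }k.
\]
Further, if $C\le i\le k$ and $f(x_{k+1})>C/R$, then with $\hat\sigma=J^{k-i}(\sigma_i)$ we have
\[
|\sigma_k-\hat\sigma|+\Big|\frac1{\alpha_k}-\frac{\hat\sigma(1+\hat\sigma)}2\Big|\le C\Big(f(x_i)+\big(Rf(x_{k+1})\big)^{-1/3}\Big).
\]
\end{proposition}

As $R$ grows, steps larger than 1 therefore save a factor of at least $\log(1+\sqrt2)/\log(3/2)>2.17$ on every regular distribution. The error in the second bound does not grow with $k-i$. So GN stays near a single two-cycle for as long as $1/R\ll f\ll1$.

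\subsection{Doubly Logarithmic Convergence on Gaussian Data}\label{sec:gauss}

The speed of GN depends on which cycle it enters. The first Newton direction $d_0$ is a multiple of the least squares solution. If this direction is accurate, then the first line search ends at an offset close to 1, which puts GN near the fast cycle $\{0,1\}$. The condition we need is that
\begin{equation}\label{eq:ls}
\E[aa^T]^{-1}\E[ba]\ \text{ lies on the first axis.}
\end{equation}
This holds whenever $\E[w\mid t]=0$, and in particular for centered Gaussian features. The consistency of least squares for the direction is classical~\cite{Brillinger,LiDuan}, and a rescaled least squares solution was used to approximate the maximum likelihood estimate in~\cite{EBD}.

\begin{proposition}\label{prop:gauss}
Let the data be regular and satisfy~\eqref{eq:ls}, and let $R\ge C$. With probability at least $1-e^{-\nu}$, GN started at zero satisfies
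\[
f(x_{2j+2})\le C\max\big\{D^{(2/3)^j-1},\,1/R\big\}\qquad\text{for all }j\ge0.
\]
In particular, it reaches $f\le C/R$ within
\[
2\log_{3/2}\frac{\log D}{\log(2D/R)}+4=O(\log\log R)
\]
iterations.
\end{proposition}

Together with Proposition~\ref{prop:lower}, this gives an exponential separation on the same data sets. On noiseless Gaussian data, which are separable, GN reaches a loss of order $n/m$ in $O(\log\log(m/n))$ iterations, while backtracking needs $\Omega(\log(m/n))$. If instead $m\ge nB^{1+\beta}$ for a fixed $\beta>0$, then GN reaches a loss of order $1/B$ in a bounded number of iterations, while backtracking needs $\Omega(\log B)$.

\subsection{Global Convergence with a Plane Search}\label{sec:plane}

Without~\eqref{eq:ls}, we have no guarantee that GN enters a fast cycle. We can avoid the issue by letting the search rescale the iterate,
\begin{equation}\label{eq:plane}
x_{k+1}\in\argmin\{f(x):x=\beta x_k+\alpha d_k,\ \alpha,\beta\in\R\}.
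\end{equation}
This is a subspace search in the sense of~\cite{NZ,SS2}. Once the products $a_i^Tx_k$ and $a_i^Td_k$ are stored, each trial point costs $O(m)$, as in the line search. For $\Phi$ the plane contains the first axis, whatever the offset is.

\begin{proposition}\label{prop:plane}
Let the data be regular and let $R\ge C$. With probability at least $1-e^{-\nu}$, the method~\eqref{eq:plane} started at zero reaches $f\le C/R$ within $C\log\log R$ iterations.
\end{proposition}

\subsection{Test Error and Local Convergence}\label{sec:local}

Our last result explains why a loss of order $1/R$ is the natural target.

\begin{proposition}\label{prop:local}
Let the data be regular, let $\Lambda\ge3$, and let $R\ge C_\Lambda$. With probability at least $1-e^{-\nu}$, the following hold for every $x$ with $f(x)\le\Lambda/R$.
\begin{enumerate}
\item[(a)] The classifier $\sign(a^Tx)$ errs on a new example with probability at most $C_\Lambda/R$.
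\item[(b)] If $m\ge C_\Lambda B\nu$, then $f$ has a unique minimizer $x_*$, and $1/B\le f(x_*)\le3/B$. For $\epsilon\in(0,1/4)$, both GN and~\eqref{eq:plane} started at $x$ reach $f\le(1+\epsilon)f(x_*)$ within
\[
C_\Lambda\min\{\log(1/\epsilon),\ \log\nu+\log\log(1/\epsilon)\}
\]
iterations.
\end{enumerate}
\end{proposition}

For noiseless data and $\nu=n$, part (a) gives a test error of $O(n/m)$. No algorithm has a better rate for rotationally invariant features~\cite{Long}.

For Gaussian features with logistic noise, the sample size in part (b) is necessary, up to a constant, for $x_*$ to exist with this probability~\cite{CLM}. In this regime, and for $B\ge C$, GN minimizes $f$ from zero to any fixed relative accuracy in $O(\log\log B)$ iterations. Backtracking from 1 needs $\log_{3/2}B-O(1)$ iterations to get within a factor of 2.

\section{Open Problems}

Our results require $B$ and $m/n$ to exceed constants that we have not tried to make small. They do not cover the separable experiments of~\cite{SS}, where $m/n\le2.5$. Some remaining questions are:
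\begin{enumerate}
\item Section~\ref{sec:limit}: how does a regularizer change the map~\eqref{eq:map}?
\item Section~\ref{sec:global}: the rate $1+\sqrt2$ cannot be improved for general starting points (Appendix~\ref{app:silver}). Is there a regular distribution on which GN needs $\Omega(\log R)$ iterations from zero?
\item Section~\ref{sec:gauss}: on noiseless Gaussian data, does every step size rule need $\Omega(\log\log R)$ iterations?
\item Section~\ref{sec:local}: on noiseless data, a loss of order $n/m$ leaves $O(n)$ training errors. How long does GN take to remove them?
\end{enumerate}

\appendix

\section{Analysis of the Limit}\label{app:limit}

In this section we prove Proposition~\ref{prop:limit}. Let $F=\E f$ and $\Phi_B(x)=\Phi(x)+r/B^2$. We compare $F$ with $\Phi_B$ and then $f$ with $F$. The proposition follows by adding the bounds of Lemma~\ref{lem:pop} (with $\Lambda=1$) and Lemma~\ref{lem:conc}, since the linear term $r/B^2$ contributes at most $(r/B)^2\le r/B$ to $\Delta$.

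With $z=a^Tx$ and $g_j=\ell^{(j)}(bz)(b\,a^Th)^j$, we have $\partial_h^jF=\E g_j/Z$. We split the loss into a bounded part and a misclassification part, as in~\cite{KvdG}:
\begin{equation}\label{eq:ell}
\begin{gathered}
\ell(bz)=\log(1+e^{-|z|})+|z|\1\{bz<0\},\\
|\ell'(bz)|\le e^{-|z|}+\1\{bz<0\},\qquad |\ell'''(z)|\le\ell''(z)\le e^{-|z|}.
\end{gathered}
\end{equation}
Note that the density of $t$ is at most $K$, by Assumption~\ref{as}(iii).

\subsection{The Expected Loss}

\begin{lemma}\label{lem:pop}
For $\Lambda\ge1$, $1\le r\le\Lambda B$, all $s$ and $h$, and $j=0,1,2,3$,
\[
r\,|\partial_h^j(F-\Phi_B)(x)|\le C_\Lambda\frac{1+\sigma}r\,\Pi_j .
\]
\end{lemma}

\begin{proof}
Fix $w$ and $\delta$. Put $y=s^Tw-r\delta/B$ and $Y=|s^Tw|+r|\delta|/B$. Since $z=rt+s^Tw$, we have $b=\sign(z-y)$. Apart from endpoints, $bz<0$ exactly when $z$ lies between 0 and $y$. By~\eqref{eq:ell},
\[
\int_\R\ell(bz)\,dt=\frac1r\Big(\frac{\pi^2}6+\frac{y^2}2\Big).
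\]
Integrating this against $p(0,w)\xi(dw)/Z$ and averaging over $\delta$ gives exactly $\Phi_B(x)$, by Assumption~\ref{as}(i) and (iv). Differentiation under the integral is justified by~\eqref{eq:ell} and dominated convergence, so
\[
\partial_h^j(F-\Phi_B)(x)=\frac1Z\,\E_\delta\iint g_j\,\big(p(t,w)-p(0,w)\big)\,dt\,\xi(dw).
\]
Writing $p(t,w)-p(0,w)=\int_0^t\partial_tp(t',w)\,dt'$ and exchanging the integrals,
\begin{equation}\label{eq:fubini}
|\partial_h^j(F-\Phi_B)(x)|\le\frac1Z\int_\R\E_\delta\int|\partial_tp(t',w)|\Big(\int_{|t|\ge|t'|}|g_j|\,dt\Big)\xi(dw)\,dt'.
\end{equation}

We have $a^Th=\gamma z+v^Tw$ and $|z|\ge r|t|-Y$. Where $bz<0$ we also have $|z|\le Y$ and $r|t|\le Y$. Hence~\eqref{eq:ell} gives
\[
\int_{|t|\ge|t'|}|g_j|\,dt\le\frac Cr\,P_j\,e^{-(r|t'|-Y)_+/2},
\]
where $P_0=(1+Y)^2$, $P_1=(1+Y)((1+Y)|\gamma|+|v^Tw|)$, and $P_j=(|\gamma|+|v^Tw|)^j$ for $j=2,3$.

Take $\lambda=c_\Lambda/(1+\sigma)\le1/2$. The exponential above is at most $e^{\lambda Y}e^{-\lambda r|t'|}$. For small enough $c_\Lambda$, H\"older's inequality and Assumption~\ref{as}(i) and (iii) give
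\[
\E_\delta\int P_j\,e^{\lambda Y}|\partial_tp(t',w)|\,\xi(dw)\le C_\Lambda\Pi_j .
\]
Substituting into~\eqref{eq:fubini} and using $\int e^{-\lambda r|t'|}dt'=2/(\lambda r)$ gives the result.
\end{proof}

\subsection{Uniform Concentration}

\begin{lemma}\label{lem:conc}
Let $S\ge2$ and $D\ge C_S$. With probability at least $1-e^{-2\nu}$, both of the following hold.
\begin{enumerate}
\item[(a)] If $1\le r\le\min\{SB,D/C_S\}$, $\sigma\le S$ and $\norm h_x\le1$, then $r|\partial_h^j(f-F)(x)|$ is at most $C_S(r/D)^{1/3}$ for $j\le2$, and at most $C_S\sqrt\nu$ for $j=3$.
\item[(b)] If $\norm x\le S$, $\norm h\le1$ and $j\le2$, then $|\partial_h^j(f-F)(x)|\le C_SD^{-1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants in this proof may depend on $S$. Fix $j\le3$ and a power of two $\tau\le\min\{SB,D/C_S\}$, and consider $r\in[\tau,2\tau]$. Put $N=D/\tau$, so that $m/\tau=N\nu$. Write $u=\tau t$, $r=\tau y$ and $h=(\tau h_1,h_2)$. Then
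\[
g:=g_j=\ell^{(j)}\big(b(yu+s^Tw)\big)\big(b(h_1u+h_2^Tw)\big)^j,
\]
with $y\in[1,2]$, $|h_1|\le2$ and $\norm s,\norm{h_2}\le2S$. We must bound $(N\nu)^{-1}\sum(g-\E g)$ uniformly over these parameters, where sums run over the $m$ examples.

\emph{Truncation.} Let $U=C_1\log N$ for a large constant $C_1$. Define $\bar g$ from $g$ by clipping $s^Tw$ and $h_2^Tw$ to $[-U,U]$ and multiplying by $\1\{|u|\le U\}$. Also define
\[
\beta=\tfrac14\max\{U,|u|\},\quad X_v=(|v^Tw|-\beta)_+,\quad W=\1\{|u|>U\}\big(e^{-|u|/4}+|u|\1\{bu\le0\}\big).
\]
With $j'=\max\{j,2\}$, we claim that
\begin{equation}\label{eq:trunc}
|g-\bar g|\le C\big(W+X_s^{j'}+X_{h_2}^{j'}\big).
\end{equation}
Let $P=\max\{|s^Tw|,|h_2^Tw|\}$. There are three cases.
\begin{itemize}
\item If $P\ge2\beta$, then $|g|+|\bar g|\le CP^{j'}$ and $P\le2(P-\beta)$.
\item If $P<2\beta$ and $|u|\le U$, then $g=\bar g$.
\item If $P<2\beta$ and $|u|>U$, then $\bar g=0$, $z$ has the sign of $u$, and $|u|/2\le|z|\le3|u|$. So $|g|\le CW$ by~\eqref{eq:ell}.
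\end{itemize}
This proves~\eqref{eq:trunc}.

\emph{The remainder.} For a small constant $\lambda>0$ and any $\norm v\le4S$, Assumption~\ref{as}(iii) gives
\[
\E e^{\lambda X_v^2}-1\le\E e^{2\lambda(v^Tw)^2-\lambda\beta^2}\le\frac K\tau\int_\R e^{-\lambda\beta^2}du\le\frac C\tau e^{-cU}.
\]
The event $bu\le0$ implies $|u|\le\tau|\delta|/B\le S|\delta|$. So we also have
\[
\E e^{\lambda W}-1\le\frac C\tau\int_{|u|>U}\big(e^{-|u|/4}+e^{\lambda|u|-|u|/(SK)}\big)du\le\frac C\tau e^{-cU}.
\]
Choose $C_1$ so that both bounds are at most $1/(\tau N)=\nu/m$. Then $\tau\E|g-\bar g|\le C/N$, and both $\E\exp(\lambda\sum X_v^2)$ and $\E\exp(\lambda\sum W)$ are at most $e^\nu$.

Take a $1/2$-net of the unit sphere with at most $5^n$ points, and scale it by $4S$. Its convex hull contains the ball of radius $2S$, and $\sum X_v^2$ is convex in $v$. Markov's inequality and a union bound over the net therefore show that, with probability at least $1-N^{-\nu}$,
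\begin{equation}\label{eq:tails}
\sum W+\sup_{\norm v\le2S}\sum X_v^2\le C\nu\log N .
\end{equation}
Thus $(N\nu)^{-1}\sum|g-\bar g|\le C(\log N)/N$ for $j\le2$. For $j=3$ it is at most $C\sqrt\nu$, because $\sum X_v^3\le(\sum X_v^2)^{3/2}$.

\emph{The truncated part.} We have $|\bar g|\le CU^3$ and $\E\bar g^2\le CU^7/\tau$. A $1/N$-net of the parameter set has at most $(CN)^{2n}$ points. By Bernstein's inequality and a union bound, with probability at least $1-N^{-\nu}$,
\[
\frac1{N\nu}\Big|\sum(\bar g-\E\bar g)\Big|\le\frac{CU^4}{\sqrt N}\ \text{ on the net},\qquad \sum\1\{|u|\le U\}\le CUN\nu .
\]
The function $\bar g$ is $CU^4$-Lipschitz in $(y,h_1,s^Tw,h_2^Tw)$ and vanishes when $|u|>U$. When $|u|\le U$ and $\norm v\le1$, we have $|v^Tw|\le U+X_v^2$. By~\eqref{eq:tails}, moving to the nearest net point therefore changes $(N\nu)^{-1}\sum\bar g$ by at most $CU^5/N$. The same holds for its expectation.

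For $j\le2$ the total error is at most $CN^{-1/3}$, and for $j=3$ it is at most $C\sqrt\nu$. As $\tau$ varies, the values of $N$ form a geometric sequence bounded below by $C_S$. So the failure probabilities sum to at most $e^{-2\nu}/2$ when $C_S$ is large. This proves (a).

For (b), repeat the argument with $\tau=1$, with $u$ replaced by 0, and with $a$ in place of $w$. Now $W=0$ and $\beta=U/4$, and Assumption~\ref{as}(ii) gives $\E e^{\lambda X_v^2}-1\le2e^{-\lambda\beta^2}$. The remaining steps are unchanged.
\end{proof}

\section{Analysis of Greedy Newton}\label{app:iter}

In this section we prove Propositions~\ref{prop:lower}--\ref{prop:local}. We work on the event of Lemma~\ref{lem:conc}, so the arguments are deterministic. Here $O(\cdot)$ hides only absolute constants.

\subsection{Constants and the Initial Sublevel Set}

We choose constants in the following order.
\begin{enumerate}
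\item $\eta>0$ is a small absolute constant.
\item $\rho_0$ is large in terms of $K$ and $\eta$. In particular, $\zeta:=2\sqrt{K/\rho_0}$ satisfies $32C_0\zeta\le\eta/2$.
\item $S\ge2\rho_0$ is large in terms of $K$ and $\rho_0$, and of $\bar\alpha$ in Appendix~\ref{app:lower}.
\item $\rho_1=cR$, with $c$ so small that $\rho_1\le R/C_S$ and $C_S(\rho_1/D)^{1/3}+\rho_1/B\le\eta/2$.
\item $R$ is large in terms of all the preceding constants.
\end{enumerate}
Then $\Delta\le\eta$, and hence $|f/\Phi-1|\le2\eta$, on the region
\[
\mathcal G=\{x:\ 1\le r\le\rho_1,\ \ \sigma\le S,\ \ 1+\sigma\le32\zeta r\}.
\]
Let $\bar\Delta(r)$ be the value of $\Delta$ at height $r$ and offset 4. It is at most $\eta$ for $\rho_0/5\le r\le\rho_1$.

Put $T=32(1+S^2)/\rho_1$, which is of order $1/R$. We call a point \emph{finished} if $f\le T$ there. An unfinished point of $\mathcal G$ has $r\le\rho_1/16$. A search whose infimum is at most $T/2$ returns a finished point.

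\begin{lemma}\label{lem:level}
Let $\mathcal L=\{x:f(x)\le f(0)\}$, and let $x\in\mathcal L$.
\begin{enumerate}
\item[(a)] If $r\ge\rho_0$, then $\sigma\le\zeta r$. If $r\le\rho_0$, then $\norm x\le2\rho_0$.
\item[(b)] If $r\le\rho_0$, then $f(x)\ge c_1$, the Newton direction has norm at most $1/c_1$, and some step along it decreases $f$ by at least $c_1$. Here $c_1>0$ depends only on $K$ and $\rho_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $c\le f(0)\le K$, so $\mathcal L$ contains $0$, $(\rho_0,0)$ and $(2\rho_0,0)$. At height $\rho_0$ and offset $\zeta\rho_0$ we have $\Phi\ge4K$, and so $f>f(0)$. By convexity, points of $\mathcal L$ at height $\rho_0$ have offset at most $\zeta\rho_0$. Scaling $x$ towards zero gives the first claim.

For the second claim, note that $-\nabla F(0)=\E[ba]/(2Z)$ has norm at most $C$, and that
\begin{equation}\label{eq:bt}
\E[bt]\ge\E|t|-2\E|\delta|/B\ge1/(8K).
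\end{equation}
Since $\nabla f(0)^Tx\le0$ on $\mathcal L$, Lemma~\ref{lem:conc}(b) gives $r\ge-C\sigma$, with $C$ independent of $\rho_0$. The segment from $x$ to $(2\rho_0,0)$ meets height $\rho_0$ at offset $\sigma\rho_0/(2\rho_0-r)$. Hence $\sigma\le\zeta(2\rho_0+C\sigma)$. For large $\rho_0$ this gives $\sigma\le4\zeta\rho_0$ and $|r|\le\rho_0$, so $\norm x\le2\rho_0$.

(b) On the ball $\norm x\le2\rho_0$, Jensen's inequality gives $F(x)\ge\ell(\E|a^Tx|)/Z\ge c$. By Assumption~\ref{as}(ii), there is a constant $H$ with $\E[(v^Ta)^2\1\{|a^Tx|\le H\}]\ge1/(2K)$ for all unit $v$. So $\nabla^2F(x)\succeq cI$. Lemma~\ref{lem:conc}(b) then gives $f\ge c$, $\nabla^2f\succeq\mu I$ and $\norm{\nabla f}\le C$ on the ball, for a constant $\mu>0$. This bounds the Newton direction, and it shows that the $a_i$ span $\R^n$, so $f$ is strictly convex.

At a large enough constant height, the point on the first axis has value at most $f(x)/2$. Convexity then gives $\norm{\nabla f(x)}\ge c$. Everywhere we have $\nabla^2f\preceq\nabla^2f(0)\preceq LI$ for a constant $L$. As in~\cite{SS}, the step size $\mu/L$ thus decreases $f$ by at least $\mu\norm{\nabla f(x)}^2/(2L^2)$.
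\end{proof}

By part (a), every point of $\mathcal L$ with $\rho_0\le r\le\rho_1$ and $\sigma\le S$ lies in $\mathcal G$.

\subsection{One Newton Step}

A line on which the height varies can be written as $\{(\rho,q+\rho\theta):\rho\in\R\}$. We call $q$ its \emph{intercept} and $\theta$ its \emph{slope}.

\begin{lemma}\label{lem:dir}
At $x\in\mathcal G$, the Newton direction $d=\gamma x+(0,v)$ satisfies
\[
|\gamma-(1-\sigma^2)/2|+\norm{v+s}=O\big(\Delta(x)(1+\sigma^2)\big).
\]
If $\gamma\ne0$, the Newton line has $q=-v/\gamma$ and $\theta=(s-q)/r$. If $\sigma\ge4$, then $\gamma<0$ and $\norm q\le1$.
\end{lemma}

\begin{proof}
We use the coordinates $(\gamma,v)$. By Proposition~\ref{prop:limit} and~\eqref{eq:derivs}, $r\nabla^2f$ is within $\Delta(x)$ of $2I$, and $r\nabla f$ is within $O(\Delta(x)(1+\sigma^2))$ of $(\sigma^2-1,2s)$. The last vector has norm $1+\sigma^2$, which gives the first claim. The line has height zero at $\alpha=-1/\gamma$, which gives $q$ and $\theta$. For $\sigma\ge4$ we obtain $\gamma<0$ and $\norm q\le2\sigma/(\sigma^2-1)+O(\eta)\le8/15+O(\eta)$.
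\end{proof}

The next lemma locates the minimizer on a line. Its error depends only on where the search ends, so it applies to steps that cross many scales.

\begin{lemma}\label{lem:line}
Consider a line with $\norm\theta\le4\zeta$ and $\omega:=\sqrt{1+\norm q^2}\le S/3$. Either the infimum of $f$ on the line is at most $T/2$, or $f$ has a unique minimizer $x^+$ on the line, $x^+\in\mathcal G$, and its height $r^+$ satisfies
\[
\frac{r^+\norm\theta}{\omega}\in\Big[\frac12,2\Big],\qquad \frac{r^+\norm\theta}{\omega}=1+O(\Delta(x^+)).
\]
\end{lemma}

\begin{proof}
If $\rho_1\norm\theta\le2\omega$, the point at height $\rho_1$ has offset at most $3\omega\le S$. It lies in $\mathcal G$, so its value is at most $2(1+S^2)/\rho_1\le T/2$.

Otherwise, consider the points $x(\rho)$ of the line with $\rho\norm\theta\in[\omega/2,2\omega]$. They satisfy $\sigma\le3\omega$ and $1+\sigma\le4\omega\le32\zeta\rho$, so they lie in $\mathcal G$. The direction $\rho\,x'(\rho)=x(\rho)-(0,q)$ has $\gamma=1$ and $v=-q$. Proposition~\ref{prop:limit} and~\eqref{eq:derivs} give
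\[
\Big|\rho^2\frac d{d\rho}f(x(\rho))-\big(\rho^2\norm\theta^2-\omega^2\big)\Big|\le20\,\omega^2\Delta(x(\rho)).
\]
So the derivative changes sign on this interval. Its zero is the unique minimizer by strict convexity, and evaluating the inequality there gives the estimate.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\sigma\le4$ and $\rho_0\le r\le\rho_1/16$. Suppose that the GN step from $x$ has size $\alpha$ and ends at an unfinished point $x^+$. Then $x^+\in\mathcal G$, $r^+\ge r/5$ and $\sigma^+\le1.1$. With $\Delta=\bar\Delta(r)$ and $\Delta^+=\bar\Delta(r^+)$,
\[
\frac r{r^+}=\sigma+O(\Delta+\sigma\Delta^+),\qquad
|\sigma^+-J(\sigma)|+\Big|\frac1\alpha-\frac{\sigma(1+\sigma)}2\Big|=O(\Delta+\Delta^+).
\]
\end{lemma}

\begin{proof}
First suppose that $\sigma\ge1/4$. Let $\phi$ be the function~\eqref{eq:phi} for the Newton direction of $\Phi$, and let $\hat\alpha$ be its minimizer from~\eqref{eq:map}. For $\alpha'$ within a small absolute distance of $\hat\alpha$, Lemma~\ref{lem:dir} shows that $x+\alpha'd$ has height in $[r/5,5r]$ and offset at most 1. On this interval, Proposition~\ref{prop:limit} and Lemma~\ref{lem:dir} give
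\[
r\frac d{d\alpha'}f(x+\alpha'd)=\phi'(\alpha')+O(\Delta),
\]
and~\eqref{eq:derivs} gives $\phi''\ge1/250$. Hence $\alpha=\hat\alpha+O(\Delta)$, and the claims follow from~\eqref{eq:map}.

Now suppose that $\sigma<1/4$. Lemma~\ref{lem:dir} gives $\gamma>0$ and
\[
q=\frac{2s}{1-\sigma^2}+O(\Delta),\qquad r\theta=-\frac{1+\sigma^2}{1-\sigma^2}\,s+O(\Delta),\qquad \omega=\frac{1+\sigma^2}{1-\sigma^2}+O(\Delta).
\]
So Lemma~\ref{lem:line} applies, and its second alternative holds because $x^+$ is unfinished. In particular, $\theta\ne0$ and $\sigma^+\le\norm q+2\omega\le4$. Since $r\norm\theta/\omega=\sigma+O(\Delta)$, we have $r^+\ge r$ and
\[
r/r^+=(\sigma+O(\Delta))(1+O(\Delta^+)).
\]
Let $\hat\theta=\theta/\norm\theta$. Then $q=-2r\theta/(1+\sigma^2)+O(\Delta)=-2\sigma\hat\theta/(1-\sigma^2)+O(\Delta)$, and so
\[
s^+=q+r^+\theta=\frac{1-2\sigma+\sigma^2}{1-\sigma^2}\,\hat\theta+O(\Delta+\Delta^+)=J(\sigma)\hat\theta+O(\Delta+\Delta^+).
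\]
Finally, $r^+=r(1+\alpha\gamma)$ gives $1/\alpha=\gamma(r/r^+)/(1-r/r^+)$, which yields the estimate for $\alpha$.
\end{proof}

\subsection{Global Convergence with Bounded Step Sizes}\label{app:lower}

Here we prove Proposition~\ref{prop:lower}. Constants may depend on $\bar\alpha$. Consider a step from $x\in\mathcal L$, with $r\le\rho_1$ and $\sigma\le S$, to $x^+\in\mathcal L$.
\begin{itemize}
\item If $r\le\rho_0$, then $\norm{x^+}\le\bar r_0:=2\rho_0+\bar\alpha/c_1$ by Lemma~\ref{lem:level}.
\item If $r>\rho_0$ and $\sigma\ge4$, then $r^+\le r$ by Lemma~\ref{lem:dir}. If $r^+\le\rho_0$, then $\sigma^+\le2\rho_0$. Otherwise $s^+$ is a convex combination of $s$ and $q$, so $\sigma^+\le\sigma$.
\item If $r>\rho_0$ and $\sigma<4$, then Lemma~\ref{lem:dir} gives $\sigma^+=O(\bar\alpha)$ and $r^+\le G(r)$, where $G(r):=r(1+\bar\alpha/2+C\bar\Delta(r))$.
\end{itemize}
The constants in these offset bounds do not depend on $S$. So $\sigma^+\le S$ in each case, once $S$ is large.

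Define $\bar r_{k+1}=G(\bar r_k)$. The function $G$ is increasing, so induction gives $r_k\le\bar r_k$ and $\sigma_k\le S$ as long as $\bar r_k\le\rho_1$. The $\bar r_k$ grow by a factor of at least $3/2$ per step. Hence the values $\bar\Delta(\bar r_k)$ with $\bar r_k\le\rho_1$ sum to $O(\eta)$, and $\bar r_k\le C(1+\bar\alpha/2)^k$ up to and including the first index at which $\rho_1$ is exceeded. For $k$ in the stated range this bound is at most $\rho_1$. For such $k$, either $r_k\le\rho_0$ and $f(x_k)\ge c_1$, or $x_k\in\mathcal G$ and $f(x_k)\ge1/(2\bar r_k)$. \qed

\subsection{Global Convergence of Greedy Newton}\label{app:silver}

Here we prove Proposition~\ref{prop:silver}. Since $f(x_k)$ is non-increasing and $T\le C/R$, we only need to consider the unfinished iterates. All statements below refer to them.

\emph{Every iterate has $\sigma\le S$ and $r\le\rho_1$.} We use induction, with three cases.
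\begin{itemize}
\item Let $r\le\rho_0$. If $r^+\le2\rho_0$, the claim follows from Lemma~\ref{lem:level}(a). Otherwise the step crosses the heights $\rho_0$ and $2\rho_0$ inside $\mathcal L$, at offsets of at most $\zeta\rho_0$ and $2\zeta\rho_0$. So its line has $\norm\theta\le3\zeta$ and $\norm q\le4\zeta\rho_0$, and Lemma~\ref{lem:line} gives $x^+\in\mathcal G$.
\item Let $r>\rho_0$ and $\sigma>4$. By Lemma~\ref{lem:dir}, $\norm q\le1$ and $\norm\theta\le(\sigma+1)/r\le2\zeta$. Lemma~\ref{lem:line} gives $x^+\in\mathcal G$ and $\sigma^+\le1+2\sqrt2<4$.
\item Let $r>\rho_0$ and $\sigma\le4$. Lemma~\ref{lem:step} gives $x^+\in\mathcal G$ and $\sigma^+\le1.1$.
\end{itemize}

\emph{The iterates settle after a bounded number of steps.} Write $\Delta_k=\bar\Delta(r_k)$. Suppose that $r_k>\rho_0$ and $\sigma_k\le1.1$. Lemma~\ref{lem:step} gives $r_{k+1}\ge r_k/2$. The inequality~\eqref{eq:silver} holds on all of $[0,1.1]$. So if also $r_{k+1}>\rho_0$, applying the lemma twice gives
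\begin{equation}\label{eq:two}
\frac{r_k}{r_{k+2}}\le3-2\sqrt2+O(\Delta_k+\Delta_{k+1}+\Delta_{k+2})\le\frac15 .
\end{equation}
Call $x_k$ \emph{settled} if $r_k>2\rho_0$ and $\sigma_k\le1.1$. By~\eqref{eq:two}, all iterates after a settled one have $r>\rho_0$ and $\sigma\le1.1$.

Consider five consecutive iterates with $r>\rho_0$. The second has $\sigma\le4$, the third has $\sigma\le1.1$, and the fifth is settled by~\eqref{eq:two}. By Lemma~\ref{lem:level}(b), at most $C$ iterates have $r\le\rho_0$. So GN is finished or settled by some iteration $k_0\le C$.

\emph{The errors are summable.} After $k_0$ the heights grow by a factor of at least 5 every two steps. Each of the three terms of $\bar\Delta$ is a multiple of a non-zero power of $r$, so
\begin{equation}\label{eq:sum}
\sum_{j=i}^k\Delta_j=O(\Delta_i+\Delta_k)=O(\eta)\qquad(k_0\le i\le k).
\end{equation}
Multiplying the first inequality in~\eqref{eq:two} over alternate iterations now gives $r_k\ge c(1+\sqrt2)^k$. We also have
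\begin{equation}\label{eq:fr}
1/(2r_k)\le f(x_k)\le3/r_k\qquad(k\ge k_0),
\end{equation}
which proves the rate.

For $l\ge1$, the map $J^l$ is either $J$ or $J^2(\sigma)=\min\{\sigma,1/\sigma\}$. Both are 2-Lipschitz on $[0,\infty)$, so errors in the offset add rather than multiply. Telescoping, and using Lemma~\ref{lem:step} and~\eqref{eq:sum},
\begin{equation}\label{eq:shadow}
|\sigma_k-J^{k-i}(\sigma_i)|\le2\sum_{j=i}^{k-1}|\sigma_{j+1}-J(\sigma_j)|=O(\Delta_i+\Delta_k).
\end{equation}
By~\eqref{eq:fr}, $\Delta_i+\Delta_k+\Delta_{k+1}\le C\big(f(x_i)+(Rf(x_{k+1}))^{-1/3}\big)$. Combining this with~\eqref{eq:shadow} and the estimate for $\alpha$ in Lemma~\ref{lem:step} completes the proof. \qed

\medskip
The same argument shows that the rate is sharp for general starting points. If GN starts at height $3\rho_0$ and offset $\sqrt2-1$, then~\eqref{eq:shadow} gives $\sigma_k=\sqrt2-1+O(\eta)$. So $r_{k+1}/r_k=1+\sqrt2+O(\eta)$ until GN finishes, and $\eta$ can be taken arbitrarily small.

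\subsection{Doubly Logarithmic Convergence on Gaussian Data}

Here we prove Proposition~\ref{prop:gauss}. The Newton direction of $F$ at zero is $2\E[aa^T]^{-1}\E[ba]$. By~\eqref{eq:ls} it equals $(2\E[bt]/\E t^2,0)$, and its first entry is at least $c$ by~\eqref{eq:bt}. By Lemma~\ref{lem:conc}(b), the first search line therefore has $q=0$ and $\norm\theta\le CD^{-1/3}$. Unless $x_1$ is finished, Lemma~\ref{lem:line} gives
\[
r_1\ge cD^{1/3},\qquad\sigma_1=1+O(\Delta_1).
\]
So $x_1$ is settled, and we may take $k_0=1$ above.

Let $k\ge2$ be even, and suppose that $x_{k+1}$ is unfinished. Since $J^{k-1}(1)=0$, inequality~\eqref{eq:shadow} gives $\sigma_k=O(\Delta_1+\Delta_k)$. Using Lemma~\ref{lem:step} and $cD^{1/3}\le r_1\le2r_k$, we get
\[
\frac{r_k}{r_{k+1}}=O(\Delta_1+\Delta_k)\le C\Big(\Big(\frac{r_k}D\Big)^{1/3}+\frac{r_k}B\Big).
\]
By~\eqref{eq:fr}, the values $f=f(x_k)$ and $f^+=f(x_{k+2})$ thus satisfy
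\begin{equation}\label{eq:rec}
f^+\le C_2\max\big\{D^{-1/3}f^{2/3},\,1/R\big\}
\end{equation}
for a constant $C_2\ge K$. For large enough $C_2$, this also holds when $x_{k+1}$ is finished.

Start from any value $f\le K$. Since $D\ge R$, induction shows that $j$ applications of~\eqref{eq:rec} give a value of at most $C_2^3\max\{D^{(2/3)^j-1},1/R\}$. This is at most $2C_2^3/R$ once $(2/3)^j\log D\le\log(2D/R)$. Finally, $\log D/\log(2D/R)\le1+\log_2R$. \qed

\subsection{Global Convergence with a Plane Search}

Here we prove Proposition~\ref{prop:plane}. Suppose that a search has no minimizer. Then its subspace meets $\mathcal L$ in an unbounded closed convex set, which contains a ray from zero. The function $f$ is non-increasing on this ray, and the ray has slope at most $\zeta$ by Lemma~\ref{lem:level}(a). So the first alternative of Lemma~\ref{lem:line} holds, and the search returns a finished point.

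It follows that each unfinished iterate $x$ with $r>\rho_0$ minimizes $f$ on the line through $0$ and $x$. By Lemma~\ref{lem:line}, it has $x\in\mathcal G$ and $\sigma\in[1/2,2]$. Hence $1/r\le f(x)\le6/r$.

With $d=\gamma x+(0,v)$, the next search plane contains $(1-\gamma)x+d=(r,s+v)$. By Lemma~\ref{lem:dir}, the line through this point and zero has slope $O(\bar\Delta(r)/r)$. Applying Lemma~\ref{lem:line} to that line gives
\begin{equation}\label{eq:planestep}
f(x^+)\le\max\big\{T,\ O(\bar\Delta(r))f(x)\big\}.
\end{equation}

Thus every iteration finishes, or halves $f$, or decreases $f$ by $c_1$ when $r\le\rho_0$. After a bounded number of iterations, the method is finished or $f$ is below any given constant. Once $f<c_1$ we have $r>\rho_0$, and~\eqref{eq:planestep} becomes
\[
f^+\le C_3\max\big\{f^2,\ D^{-1/3}f^{2/3},\ 1/R\big\}.
\]
We may assume that $f\le1/(2C_3)$. While $f\ge D^{-1/4}$, the first term dominates the second. So within $\log_2\log_2R+1$ iterations we have $f\le\max\{D^{-1/4},C_3/R\}$. Once $f\le D^{-1/4}$, the recursion has the form~\eqref{eq:rec}, which reaches $C/R$ in $O(\log\log R)$ further iterations. \qed

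\subsection{Test Error and Local Convergence}

Here we prove Proposition~\ref{prop:local}. Constants may depend on $\Lambda$. We use Lemma~\ref{lem:conc} a second time, with $S=2\Lambda$, so the total failure probability is at most $2e^{-2\nu}\le e^{-\nu}$.

(a) Let $\rho=\min\{\rho_1/4,R/(2\Lambda)\}$, so that $f(x)\le1/(2\rho)$. At height $\rho$ we have $f\ge0.9/\rho$ for offsets up to 2. We also have $f(\rho,0)\le1.1/\rho$, and $f\ge4/\rho$ at offset 2. By convexity, $f\ge4/\rho$ at all larger offsets.

The segment from $x$ to $(4\rho,0)$ has $f\le1/(2\rho)$, so it avoids height $\rho$. Hence $r>\rho$. The segment from $x$ to $(\rho/2,0)$ has $f\le3/\rho$, so it crosses height $\rho$ at an offset below 2. Hence $\sigma/r\le4/\rho\le C/R$.

A new example is misclassified only if $|t|\le Y:=|s^Tw|/r+|\delta|/B$. By Assumption~\ref{as}(i) and (iii), this has probability at most
\[
\E e^{cR(Y-|t|)}\le C\int_\R e^{-cR|t|}\,dt\le C/R .
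\]

(b) Now $R=B$. Use the coordinates $y=(r/B,s)$, and put $g=Bf$. The set $Q=\{B\Phi_B\le2\Lambda\}$ is a Euclidean ball in these coordinates, on which $r/B\in[1/(2\Lambda),2\Lambda]$ and $\sigma\le\Lambda$. On $Q$, the norm $\norm\cdot_x$ is within constant factors of the Euclidean norm in $y$. By Lemmas~\ref{lem:pop} and~\ref{lem:conc}, $g$ and its first two derivatives differ from those of $B\Phi_B$ on $Q$ by at most $C(1/B+(B/D)^{1/3})$. This is as small as we like when the constant in the hypotheses is large.

The minimum of $B\Phi_B$ is 2, and its value on the boundary of $Q$ is $2\Lambda$. So the convex set $\{g\le\Lambda\}$ lies in the interior of $Q$. It follows that $g$ has a minimizer $y_*$ with $g(y_*)\in[1,3]$. Since $\nabla g$ is bounded on $Q$, the point $y_*$ is at distance at least $c$ from the boundary. By~\eqref{eq:derivs}, we have $\mu I\preceq\nabla^2g\preceq LI$ on $Q$ for constants $\mu,L>0$. The case $j=3$ of the two lemmas shows that $\nabla^2g$ is $M$-Lipschitz on $Q$, with $M=C\sqrt\nu$.

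We now use the first two propositions of~\cite{SS}. Under these bounds, a GN step multiplies $g-g(y_*)$ by at most $1-\mu^2/L^2$. Also, any step that decreases $g$ at least as much as the unit Newton step satisfies
\[
\norm{y^+-y_*}\le\sqrt{\frac L\mu}\,\frac M{2\mu}\,\norm{y-y_*}^2 .
\]
Their proofs use the bounds only on a convex set that contains the current sublevel set and, for the second result, the unit Newton point. Both results also apply to~\eqref{eq:plane}, which decreases $g$ at least as much as GN.

The first result gives the bound $C\log(1/\epsilon)$. It also gives $\norm{y-y_*}\le c/\sqrt\nu$ after $C\log\nu$ iterations. From then on the unit Newton point is closer to $y_*$ than $y$ is, so it lies in $Q$. The second result then gives the required accuracy in $C\log\log(1/\epsilon)$ further iterations. \qed

\end{document}
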